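# A Short Proof of Finiteness and Exactness of the Bomze–Danninger Algorithm under Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and Danninger showed that their algorithm COPOSGLOBAL, which maximizes a quadratic function over a non-empty polyhedron, is finite and exact if its calls of Lemke's method meet no degenerate basic solution. We give a shorter proof under the same hypothesis. As in the original, arithmetic is exact and the subroutines are taken as given; one omission and one misprint in the printed algorithm are repaired. The optimality test and the escape step both follow from one algebraic identity, and finiteness follows from an extremal choice of a set of binding constraints. The spectral transformation and the theory of copositive-plus matrices used in the original proof are not needed. The same argument covers a variant that needs neither Lemke's method nor non-degeneracy.

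**Key words.** Copositivity, finite termination, global optimization, indefinite quadratic problems.

## 1. Introduction

A general quadratic problem asks for the maximum of a quadratic function over a polyhedron in $\mathbb R^n$, with no assumption of definiteness. It is NP-hard even if only one eigenvalue of the Hessian has the wrong sign [10]. Finite methods have been built, for instance, on linear programs with complementarity constraints [9] and on recursion over facets [11].

We are concerned with the earlier algorithm COPOSGLOBAL of Bomze and Danninger [5]. It extends their method for convex objectives [4] by means of Bomze's global optimality criterion [2]. Its basic operation is to test whether a symmetric matrix $S$ is *$K$-copositive* for a polyhedral cone $K$, that is, whether

$$v^TSv\ge 0\quad\text{for all } v\in K. \tag{1.1}$$

The main result of [5], Theorem 5 there, says that if the calls of Lemke's method are non-degenerate, the algorithm ends after finitely many iterations with a global solution or with a correct report of unboundedness. The proof in [5], the only one we know, has three parts. We treat them as follows.

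- The optimality criterion is derived in [5] by studying the objective on each feasible ray, separately for bounded and unbounded rays. We read it off from the identity (2.5).
- Lemke's method is justified in [5] by a spectral change of basis that produces a copositive-plus matrix. We drop this part altogether, because the calls on non-concave problems only have to terminate.
- The iterations are counted in [5] at two levels. We consider instead a largest set of binding constraints that recurs infinitely often.

No lemma or theorem of [2] or [5] is used. The algorithm, the criterion and the distinction between two kinds of iteration are of course due to those papers, and the case of (2.5) with vanishing slack is formula (2.16) of [5]. We recall the auxiliary constraint $0\le1$ used below from Bomze's later accounts of the criterion, such as [3]. Arguments in which a constraint set either grows or never returns are traditional for active-set methods [7], [8].

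Section 2 contains the identity and the criterion. Section 3 deals with the improvement procedure. Section 4 proves the theorem and treats the variant without Lemke's method. The two repairs to the printed algorithm are stated where they occur, in Sections 3 and 4.

## 2. Certifying or Improving a Feasible Point

We study the problem

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ 1\le i\le m\}, \tag{2.1}$$

where $Q$ is symmetric and $M\ne\emptyset$. We do not assume that $M$ is bounded or that the maximum is attained. Let $I(x)=\{i\in\{1,\dots,m\}:a_i^Tx=b_i\}$. We add a constraint that is never binding by putting $a_0=0$ and $b_0=1$.

Fix $\bar x\in M$ and write

$$d=Q\bar x+c,\qquad u_i=b_i-a_i^T\bar x,\qquad J=\{i\in\{0,\dots,m\}:u_i>0\}.$$

The cone of feasible directions is $\Gamma=\{v:a_i^Tv\le0\text{ for all }i\in I(\bar x)\}$, and $M-\bar x\subseteq\Gamma$. The point $\bar x$ is a Karush–Kuhn–Tucker (KKT) point if and only if $d^Tv\le0$ for all $v\in\Gamma$. For $v\in\Gamma$ put

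$$z(v)=\max_{i\in J}\frac{a_i^Tv}{u_i}. \tag{2.2}$$

Then $z(v)\ge0$ because $0\in J$, and

$$\bar x+v\in M\quad\text{if and only if}\quad z(v)\le1. \tag{2.3}$$

For $i\in J$ define

$$\Gamma_i=\{v\in\Gamma: z(v)=a_i^Tv/u_i\},\qquad Q_i=-a_id^T-da_i^T-u_iQ. \tag{2.4}$$

These are the polyhedral cones and the matrices of [5], and the cones $\Gamma_i$ cover $\Gamma$. Note that $Q_0=-Q$ and $\Gamma_0=\{v:a_i^Tv\le0\text{ for all }i\}$ do not depend on $\bar x$.

Since $g(\bar x+v)-g(\bar x)=d^Tv+\frac12v^TQv$ and $-\frac12v^TQ_iv=(a_i^Tv)(d^Tv)+\frac12u_iv^TQv$, we have for all $v\in\mathbb R^n$ and $i\in J$

$$\boxed{\,u_i\,[g(\bar x+v)-g(\bar x)]=(u_i-a_i^Tv)\,d^Tv-\tfrac12v^TQ_iv.\,} \tag{2.5}$$

The factor $u_i-a_i^Tv$ is the slack of constraint $i$ at $\bar x+v$.

**THEOREM 1.** *Let $\bar x\in M$.*

(a) *If $\bar x$ is a KKT point and $Q_i$ is $\Gamma_i$-copositive for all $i\in J$, then $\bar x$ is a global solution of (2.1).*

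(b) *Suppose that $-Q$ is $\Gamma_0$-copositive. If $i\in J$, $v\in\Gamma_i$ and $v^TQ_iv<0$, then $z(v)>0$, and $\bar x+v/z(v)$ is feasible and strictly better than $\bar x$.*

*Proof.* (a) If $\bar x+v\in M$, choose $i$ with $v\in\Gamma_i$. The slack in (2.5) is non-negative, $d^Tv\le0$, and $v^TQ_iv\ge0$. Hence $g(\bar x+v)\le g(\bar x)$.

(b) If $z(v)=0$, then $v\in\Gamma_0$ and $a_i^Tv=0$, so that $v^TQ_iv=-u_iv^TQv\ge0$, a contradiction. We may therefore scale $v$ so that $z(v)=1$. Then $\bar x+v\in M$, the slack in (2.5) vanishes, and the right-hand side is positive. □

The algorithm tests copositivity with the following subroutine from [4].

**(C)** Given a symmetric matrix $S$ and a polyhedral cone $K$, COPOS$(S,K)$ ends after finitely many steps. It either confirms (1.1) or returns $v\in K$ with $v^TSv<0$.

The next procedure is called only at KKT points, and only after $-Q$ has been found $\Gamma_0$-copositive.

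**ESCAPE$(\bar x)$**

1. Call COPOS$(Q_i,\Gamma_i)$ for all $i\in J\setminus\{0\}$. If every answer is affirmative, stop and declare $\bar x$ a global solution.
2. Otherwise return the best of the points $\bar x+v/z(v)$, where $v$ runs through the directions obtained.

## 3. Using Feasibility Alone to Handle the Accelerating Steps

We need only the textbook properties of Lemke's method ([1], Chapter 11; [6]).

**(L)** Let the method be applied to the KKT system of a feasible quadratic maximization problem, and suppose that every basic feasible solution it meets is non-degenerate. Then it ends after finitely many pivots, at a KKT point or on a ray. If the objective is concave, the KKT point is a global solution, and a ray means that the problem is unbounded from above.

Linear programs are solved by the simplex method with an anti-cycling rule. The algorithm begins as follows.

**PREPROC**

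1. If $Q$ is positive semidefinite, solve (2.1) by the finite algorithm of [4] for convex objectives, and stop. If $Q$ is negative semidefinite, solve it by Lemke's method, and stop.
2. Call COPOS$(-Q,\Gamma_0)$. If the answer is negative, stop and declare (2.1) unbounded. Otherwise compute a point $\bar x\in M$.

In [5], step 1 also performs an invertible linear change of variables. This gives an equivalent problem of the form (2.1). Our proof applies to arbitrary data, so the change may be made or omitted.

To *search along* $v\in\Gamma$ means to maximize $g$ over $M\cap\{\bar x+\lambda v:\lambda\ge0\}$. This is a quadratic problem in one variable on a closed interval or half-line. Either it has a solution, or its supremum is $+\infty$. In the latter case the algorithm stops and declares (2.1) unbounded.

Put $\Gamma^\pm=\{v\in\Gamma:\pm d^Tv\ge0\}$ and $R_j=Q_j-u_jQ$. In the following procedure all objects are formed at the argument $\bar x$.

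**EFFIMPR$(\bar x)$**

1. Maximize $d^Tv$ over $\Gamma$. If the value is zero, call ESCAPE$(\bar x)$ and return its result.
2. Otherwise the simplex method supplies $v\in\Gamma$ with $d^Tv>0$. Search along $v$ and list the point found.
3. *Accelerating steps, any of which may be skipped.* Call COPOS for $(Q,\Gamma^+)$, and for $(-R_j,\Gamma_j\cap\Gamma^+)$ and $(Q_j,\Gamma_j\cap\Gamma^-)$ with $j\in J\setminus\{0\}$. Search along each direction returned and list the point found. For each of these cones $K$ of the form $\Gamma^+$ or $\Gamma_j\cap\Gamma^+$ whose test is affirmative, apply Lemke's method to $g$ on $M\cap(\bar x+K)$, and list the KKT point if one is obtained.
4. Return the best listed point.

Two comments relate this description to the one in [5].

First, [5] writes the search out in its formula (2.21). If $v\in\Gamma_j$ and $z(v)=1$, then $v^TR_jv=-2u_j(d^Tv+v^TQv)$, so the sign test used there decides whether $g$ is decreasing at the far end of the feasible segment. However, [5] does not say what to do if $z(v)=0$ and $g$ grows linearly along $v$. Stopping with a report of unboundedness is our first repair. The example in Section 4 shows that this case occurs.

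Second, the printed EFFIMPR uses only the KKT points delivered by the Lemke calls in step 3 and draws no conclusion from ray termination. We do the same. Whether these calls succeed is then irrelevant, as the next proof shows.

**LEMMA 2.** *Suppose that $-Q$ is $\Gamma_0$-copositive and that all calls of Lemke's method terminate. Then, for $\bar x\in M$, EFFIMPR$(\bar x)$ ends after finitely many steps. It either stops with a correct declaration or returns $\hat x\in M$ with $g(\hat x)>g(\bar x)$.*

*Proof.* There are finitely many subroutine calls, and each terminates. If $\bar x$ is a KKT point, the assertion follows from Theorem 1. Otherwise, unboundedness is declared only if $g$ is unbounded on a feasible ray. All listed points are feasible, and the one from step 2 is strictly better than $\bar x$ because $d^Tv>0$. Hence so is the best one. □

## 4. A Short Proof of Finite Termination

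We start with the combinatorial part of the argument.

**LEMMA 3.** *There is no infinite sequence $x_0,x_1,\dots$ in $M$ with $g(x_0)\le g(x_1)\le\cdots$ in which every $k$ satisfies one of the following:*

(A) *$g(x_{k+1})>g(x)$ for all $x\in M$ with $I(x)=I(x_k)$;*

(B) *$I(x_{k+1})\supsetneq I(x_k)$.*

*Proof.* There are only finitely many index sets. After deleting finitely many terms, we may thus assume that every set $I(x_k)$ occurs infinitely often. Choose $k$ with $|I(x_k)|$ largest. Then (B) fails, so (A) holds. Since $g$ does not decrease along the sequence, $I(x_k)$ never occurs again, a contradiction. □

For $I=I(\bar x)$ let

$$L_I=\{v:a_i^Tv=0\text{ for all }i\in I\},\qquad F_I=M\cap(\bar x+L_I).$$

The face $F_I$ contains every $x\in M$ with $I(x)=I$.

**COPOSGLOBAL**

1. Call PREPROC.
2. Put $I=I(\bar x)$ and call COPOS$(-Q,L_I)$.

   2a. If the answer is affirmative, $g$ is concave on $\bar x+L_I$. Maximize $g$ over $F_I$ by Lemke's method, working in coordinates on this affine space. If the problem is unbounded, stop and declare (2.1) unbounded. Otherwise let $x_I$ be the solution, and let $\hat x$ be the point returned by EFFIMPR$(x_I)$, unless that call stops the algorithm.

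   2b. If $v\in L_I$ with $v^TQv>0$ is returned, let $\hat x$ be the better of the points $\bar x+v/z(v)$ and $\bar x-v/z(-v)$.
3. Replace $\bar x$ by $\hat x$ and go to step 2.

The printed rule for 2b in [5] has an extra condition "$>0$" which, read literally, can select the endpoint that does not improve. Taking the better endpoint, as evidently intended, is our second repair.

**THEOREM 4** (Bomze and Danninger [5], Theorem 5). *Let $M\neq\emptyset$, and suppose that every basic feasible solution met by Lemke's method during COPOSGLOBAL, as specified above, is non-degenerate. Then the algorithm ends after finitely many iterations. It either delivers a global solution of (2.1) or correctly declares (2.1) unbounded from above.*

*Proof.* Step 1 of PREPROC merely hands the semidefinite cases to [4] and (L). Nothing below uses indefiniteness, so that step could also be deleted. If step 2 of PREPROC stops, some $v\in\Gamma_0$ has $v^TQv>0$, and $g$ is unbounded on every feasible ray with direction $v$.

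Assume now that the main loop is reached, so that $-Q$ is $\Gamma_0$-copositive. By (C), (L) and Lemma 2, each iteration is finite and each declaration is correct. By Lemma 3, it remains to check that an iteration which does not stop yields $\hat x\in M$ with $g(\hat x)\ge g(\bar x)$ and with property (A) or (B).

In case 2a, Lemma 2 gives $\hat x\in M$ and

$$g(\hat x)>g(x_I)\ge g(x)\quad\text{for all }x\in F_I.$$

This yields (A), and also $g(\hat x)>g(\bar x)$.

In case 2b, neither $v$ nor $-v$ lies in $\Gamma_0$, because $v^TQv>0$. Hence $z(\pm v)>0$, and the two candidates are feasible points with $\bar x$ between them. Since $g$ is convex on their line, $g(\hat x)\ge g(\bar x)$. At $\hat x$ the constraints in $I$ are still binding, and so is any constraint that attains the corresponding maximum in (2.2). This is (B). □

**EXAMPLE.** Let $g(x)=x_1(1-x_2)$ and $M=\mathbb R^2_+$. Then $Q$ is indefinite and $-v^TQv=2v_1v_2\ge0$ on $\Gamma_0=\mathbb R^2_+$, so PREPROC does not stop. At $\bar x=0$ case 2a applies with $x_I=0$. The linear program in EFFIMPR supplies $v=[1,0]^T$, for which $z(v)=0$ and $g(\lambda v)=\lambda$. The search along $v$ detects unboundedness, which the test in PREPROC has missed.

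Even the concave case of (L) can be avoided, by using the usual step of an active-set method [7], [8]. Let the columns of $Z$ form a basis of $L_I$, and put $H=Z^TQZ$ and $h=Z^Td$. Since $H$ is symmetric, Gaussian elimination finds $y$ with either

$$\text{(i)}\ \ Hy=-h\qquad\text{or}\qquad\text{(ii)}\ \ Hy=0\ \text{ and }\ h^Ty>0.$$

Put $p=Zy$. If $L_I=\{0\}$, take case (i) with $p=0$. Consider the following replacement for step 2a.

> 2a′. If (i) holds and $z(p)\le1$, put $x_I=\bar x+p$ and call EFFIMPR$(x_I)$ as before. If (ii) holds and $z(p)=0$, stop and declare (2.1) unbounded. In the remaining cases put $\hat x=\bar x+p/z(p)$.

**COROLLARY 5.** *Replace 2a by 2a′, and delete step 1 of PREPROC and the Lemke calls in EFFIMPR. Then the conclusion of Theorem 4 holds for every problem (2.1) with $M\neq\emptyset$, without any non-degeneracy assumption.*

*Proof.* Only 2a′ needs checking. In case (i), $\bar x+p$ maximizes the concave function $g$ on $\bar x+L_I$. If $z(p)\le1$, this point is feasible and maximizes $g$ on $F_I$, so the argument for 2a applies. If $z(p)>1$, then $\hat x$ lies between $\bar x$ and $\bar x+p$, and concavity gives $g(\hat x)\ge g(\bar x)$.

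In case (ii), $g(\bar x+\lambda p)=g(\bar x)+\lambda h^Ty$. So $g$ is unbounded on $M$ if $z(p)=0$, and $g(\hat x)>g(\bar x)$ otherwise.

Whenever $\hat x=\bar x+p/z(p)$, this point is feasible and (B) holds as in case 2b. Lemma 3 completes the proof. □

The shorter proof loses nothing quantitatively. Under the hypotheses of Theorem 4, branch 2a is entered at most once for each index set, and every pass through 2b lowers $\dim L_I$. Hence there are at most $(n+1)2^m$ iterations, which is essentially the bound implicit in [5]. This counts iterations only and says nothing about the cost of the copositivity tests.

## References

1. Bazaraa, M. S. and Shetty, C. M. (1979), *Nonlinear Programming: Theory and Algorithms*, Wiley, New York.
2. Bomze, I. M. (1992), Copositivity conditions for global optimality in indefinite quadratic programming problems, *Czechoslovak J. Oper. Res.* **1**, 7–19.
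3. Bomze, I. M. (2012), Copositive optimization – recent developments and applications, *European J. Oper. Res.* **216**, 509–520.
4. Bomze, I. M. and Danninger, G. (1993), A global optimization algorithm for concave quadratic programming problems, *SIAM J. Optimization* **3**, 826–842.
5. Bomze, I. M. and Danninger, G. (1994), A finite algorithm for solving general quadratic problems, *J. Global Optimization* **4**, 1–16.
6. Cottle, R. W. and Dantzig, G. B. (1968), Complementary pivot theory of mathematical programming, *Linear Algebra Appl.* **1**, 103–125.
7. Fletcher, R. (1971), A general quadratic programming algorithm, *J. Inst. Math. Appl.* **7**, 76–91.
8. Gill, P. E. and Wong, E. (2015), Methods for convex and general quadratic programming, *Math. Programming Computation* **7**, 71–112.
9. Hu, J., Mitchell, J. E., and Pang, J.-S. (2012), An LPCC approach to nonconvex quadratic programs, *Math. Programming* **133**, 243–277.
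10. Pardalos, P. M. and Vavasis, S. A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optimization* **1**, 15–22.
11. Plutenko, D. O. (2026), Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions, arXiv:2601.17969.
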